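\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{The Number of Neighbors Needed for Clustering with Power Weighted Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the values of $k$ for which the $k$ nearest neighbors graph of a power weighted shortest path metric recovers clusters sampled from disjoint manifolds. Order $\log n$ neighbors, which suffice for the Euclidean metric, are too few for every power $p>1$. We find the exact order of the connectivity threshold for every $1<p<\infty$ and every intrinsic dimension $d$. For $d\geq 2$ it changes form at $p=d/(d-1)$, and for $p=d=2$ it is $(\log n/\log\log n)^{3/2}$. The main tool is a two-sided large deviation estimate for the volume of balls in Euclidean first passage percolation, obtained through a connection with branched transport.
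\end{abstract}

\section{Introduction}
A standard way to cluster a point cloud $\X\subset\R^D$ is to join each point to its $k$ nearest neighbors ($k$-NN) and then partition the resulting graph, for instance by spectral clustering \cite{Ng}. When the clusters are samples from disjoint low dimensional manifolds, the ideal outcome is that they are exactly the connected components of the graph. For this, $k$ must be large enough that no cluster falls apart, and small enough that no edge runs between two clusters. Both constraints are well understood for Euclidean neighbors. With $n$ points on $d$-dimensional manifolds at distance $\delta$ from one another, they lead to the range $\log n\lesssim k\lesssim n\delta^d$ \cite{Brito,Xue,BBSW,Maier}.

McKenzie and Damelin \cite{MD} proposed selecting the neighbors with a {\em power weighted shortest path metric} ($p$-wspm, also called a Fermat distance), in which a hop of length $r$ between data points costs $r^p$. They gave a fast algorithm for building this graph, with $k=O(\log n)$ or $k=O(1)$ in mind, and observed that it improves clustering accuracy. Their probabilistic results concern the metric, and leave open whether the sparse graph holds a cluster together. One would expect order $\log n$ neighbors to suffice again. On large scales a $p$-wspm is locally close to a function of Euclidean distance, and the Euclidean $k$-NN graph with $k\asymp\log n$ already contains all of its shortest paths.

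This expectation is wrong for every $p>1$. The true threshold is
\begin{equation}
\kappa_d(n):=\begin{cases}
(\log n)^{p} & d=1,\\[1mm]
(\log n)^{2-1/p}\,(\log\log n)^{-1+1/p} & d\geq2,\ 1<p<\frac{d}{d-1},\\[1mm]
(\log n/\log\log n)^{1+1/d} & d\geq 2,\ p=\frac{d}{d-1},\\[1mm]
(\log n)^{\frac{d+pd(d-1)}{d+p(d-1)^2}} & d\geq 2,\ p>\frac{d}{d-1}.
\end{cases}
\label{eq:kappa}
\end{equation}
Two effects produce these exponents. First, a $p$-wspm penalizes long hops, so a thin empty moat can cut off a group of $k$ points. Second, the moat can be thinner still if the regions on both sides contain a tree of closely spaced points, along which every point reaches $k$ others quickly. Wide moats and fast trees are both unlikely, and \eqref{eq:kappa} results from balancing their probabilities. The results of this paper are as follows.

\begin{enumerate}
\item The $p$-wspm $k$-NN graph on $n$ points from a $d$-dimensional manifold is connected with high probability if $k\geq C\kappa_d(n)$, and disconnected if $k\leq c\kappa_d(n)$. For $k=O(\log n)$ it has $n^{1-o(1)}$ components (Theorem \ref{thm:threshold}).

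\item Below the threshold and for $d\geq2$, we find the expected fraction of points outside the largest component, up to a constant factor in the exponent. It is a stretched exponential in $k$ (Theorem \ref{thm:stranded}).

\item For several manifolds whose separation $\delta$ may shrink with $n$, subject to $n\delta^d\geq C\log n$, the components are the clusters precisely in the range
$$
\kappa_d(n)\ \lesssim\ k\ \lesssim\ \min\{n,(n\delta^d)^p\}.
$$
Both ends have the correct order (Theorem \ref{thm:window}). Thus a power $p>1$ requires polylogarithmically more neighbors than the Euclidean metric, and raises the upper limit $n\delta^d$ to its $p$-th power.

\item We find the exponential order of the probability that a ball in Euclidean first passage percolation contains far more points than usual (Theorem \ref{thm:LD}). It is governed by a branched transport problem with exponent $1/p$. The critical exponent $1-1/d$ of branched transport explains the transition at $p=d/(d-1)$.
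\end{enumerate}

Notation and earlier work are covered in \S\ref{sec:defs}. The large deviation estimate is proved in \S\ref{sec:LD}. We apply it to one manifold in \S\ref{sec:single} and to several in \S\ref{sec:multi}.

\section{Definitions and Notation}
\label{sec:defs}
Fix $1<p<\infty$ and put $q:=p/(p-1)$. For $d\geq2$, the condition $p<d/(d-1)$ is the same as $q>d$. We write $\|\cdot\|$ for the Euclidean norm and $B(z,r)$ for a closed Euclidean ball. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p$ and on the shapes and densities of the manifolds. By $f\asymp g$ we mean $cg\leq f\leq Cg$. Sample sizes are always assumed sufficiently large, and $k_0$ is a sufficiently large constant. An event holds {\em with high probability} (w.h.p.) if its probability tends to one as the smallest sample size tends to infinity.

\subsection{Data Model}
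Let $\M_1,\ldots,\M_\ell\subset\R^D$ be disjoint, smooth, compact, connected, embedded manifolds, possibly with boundary, of dimensions $d_a\geq1$. The cluster $\X_a$ consists of $n_a$ independent points drawn from a density on $\M_a$ that is bounded away from zero and infinity, and $\X=\X_1\cup\dots\cup\X_\ell$. Put
$$
\delta_a:=\min_{b\neq a}\dist(\M_a,\M_b).
$$
This is essentially the model of \cite{MD}. In addition, we allow each manifold, together with its density, to be moved by a rigid motion that depends on the sample sizes. Thus $\delta_a$ may tend to zero. No constant depends on these motions.

\subsection{Power Weighted Nearest Neighbor Graphs}
For a finite set $\Y$ and $x,y\in\Y$ define the {\em passage time}
$$
T_\Y(x,y):=\min\Big\{\sum_{i=0}^{m-1}\|y_{i+1}-y_i\|^p\ :\ y_0=x,\ y_m=y,\ y_i\in\Y\Big\}.
$$
The $p$-wspm is $T_\Y^{1/p}$. Let $\N_k(x)$ be the set of the $k$ points of $\Y$ closest to $x$ in this metric. As in \cite{MD} we count $x$ itself, and ties are broken by a fixed ordering of the data.

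\begin{definition}
The graph $G_k(\Y)$ joins distinct $x,y\in\Y$ when $y\in\N_k(x)$ or $x\in\N_k(y)$. We say that $G_k(\X)$ {\em recovers the clusters} if its connected components are $\X_1,\ldots,\X_\ell$.
\end{definition}

This is the graph of the similarity matrix in \cite[Algorithm 4]{MD}. Note that $G_k\subset G_{k+1}$. For any location $x$, define the volume of the ball of radius $t$ by
$$
V_\Y(x,t):=\big|\{y\in\Y\cup\{x\}\ :\ T_{\Y\cup\{x\}}(x,y)\leq t\}\big|.
$$
It can only increase when points are added to $\Y$.

Every intermediate vertex of a shortest path from $x$ to $y$ is strictly closer to $x$ than $y$ is. Hence, as exploited in \cite[\S5]{MD}, a shortest path from $x$ to a point of $\N_k(x)$ stays in $\N_k(x)$ and has fewer than $k$ hops. In particular,
\begin{equation}
V_\Y(x,t)\geq k\quad\Longrightarrow\quad \N_k(x)\subset B(x,kt^{1/p}),
\label{eq:local}
\end{equation}
and whether $V_\Y(x,t)\geq k$ depends only on $\Y\cap B(x,kt^{1/p})$.

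\subsection{Working on One Manifold}
\label{sec:one}
Until \S\ref{sec:window} we consider one manifold $\M$, of dimension $d$, carrying a sample $\X$ of $n$ points. We dilate space by $n^{1/d}$, which does not change $G_k(\X)$. Write $\M^n$ for the dilated manifold and $\nu$ for $n$ times the law of a sample point.

By compactness there is a fixed number of {\em charts} $\varphi:[0,L]^d\to\M^n$ with the following properties. The side $L\asymp n^{1/d}$ is a power of two. Each chart is $\Lambda$-bi-Lipschitz for a constant $\Lambda$, and pulls $\nu$ back to a density between $c$ and $C$. For a constant $\epsilon_0>0$, the closed sets
$$
\big\{z\in\M^n:\ \dist\big(z,\M^n\setminus\varphi([0,L]^d)\big)\geq\epsilon_0L\big\},
$$
which we call {\em cores}, are nonempty and cover $\M^n$. Our proofs use only these charts and the connectedness of $\M$, so they apply to a cube as well. Inside a chart we often identify points with their coordinates, which changes the cost of a path by a factor of at most $\Lambda^p$.

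The charts give
\begin{equation}
\nu(B(z,r))\leq Cr^d\ \text{ for all } z,r,\qquad \nu(B(z,r))\geq cr^d\ \text{ for } z\in\M^n,\ r\leq\operatorname{diam}\M^n.
\label{eq:regular}
\end{equation}
A union bound over a net then shows that
\begin{equation}
\text{w.h.p. every point of $\M^n$ is within distance $C(\log n)^{1/d}$ of $\X$.}
\label{eq:cover}
\end{equation}

We write $\cP$ for a Poisson process of intensity $\beta\nu$, with $\frac12\leq\beta\leq2$. By taking Poisson numbers of terms from one i.i.d.\ sequence we obtain Poisson processes $\cP_-\subset\cP_+$ of intensities $\nu/2$ and $2\nu$, with $\cP_+\setminus\cP_-$ independent of $\cP_-$, such that
\begin{equation}
\PP[\cP_-\subset\X\subset\cP_+]\geq1-e^{-cn}.
\label{eq:sandwich}
\end{equation}
We use three standard facts about Poisson processes \cite{LP}. By the Mecke formula, the expectation of a sum over tuples of distinct points of $\cP$ is the integral, against the product intensity, of the expected summand with those points added to $\cP$. By the Harris--FKG inequality, increasing events are positively correlated. Finally,
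\begin{equation}
\text{a Poisson variable of mean at most $e^{-3}k$ is at least $k$ with probability at most $e^{-2k}$.}
\label{eq:tail}
\end{equation}

\subsection{Prior work}
The order $\log n$ for connectivity of Euclidean $k$-NN graphs is established in \cite{Brito,Xue,BBSW}, and the range of $k$ that identifies clusters is studied in \cite{Maier}. The device of disconnecting a group of points by an empty moat comes from the lower bounds in \cite{Xue,BBSW}.

On a Poisson process, $T$ is the Euclidean first passage percolation of Howard and Newman \cite{HN}. Its continuum limit on manifolds is found in \cite{Hwang,GJS}. The papers \cite{GJS,Chu,LMM} show that the {\em Euclidean} $k$-NN graph with $k\asymp\log n$ contains the shortest paths of a $p$-wspm. That graph serves to compute the metric, and differs from $G_k$. Spectral convergence is proved in \cite{GLMM} for graphs that join points within a prescribed $p$-wspm radius, and the connectivity of such graphs is compared with that of Euclidean neighborhood graphs in \cite{Bhusal}. Clustering guarantees for the longest-leg path distance ($p=\infty$) are given in \cite{Little}. We know of no earlier determination of the connectivity threshold of $G_k$ for any $p>1$.

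Lower large deviations in lattice first passage percolation go back to Kesten \cite{Kesten}. Verges \cite{Verges} describes those of the whole rescaled metric by networks of fast ``highways''. That theory treats metrics that are faster than usual by a bounded factor, whereas the factor we need is a power of $k$. Branched transport, its critical exponent $1-1/d$, and the dyadic trees that are efficient for it are due to Xia \cite{Xia} and others; see \cite{BCM}. Lemma \ref{lem:transport} is a discrete estimate of the kind familiar in that theory. Comparisons such as Lemma \ref{lem:curve} appear in \cite{Cohen,Chu}. We prove both lemmas in the form we need.

\section{Unusually Large $p$-wspm Balls}
\label{sec:LD}
A ball of radius $t$ typically contains about $t^d$ points. Here we estimate the probability that it contains many more. For integers $j\geq 0$ and real $u\geq1$ put
$$
s_j:=2^{j(1-d/q)}(j+1)^{1/q},\qquad S(u):=\sum_{0\leq j\leq\log_2u}s_j,\qquad \psi(u):=u^dS(u)^q .
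$$
The functions $S$ and $\psi$ are nondecreasing and at least $1$. Since $s_{j+1}\leq Cs_j$, they change by a bounded factor when $u$ does. Summing the series gives
\begin{equation}
\psi(u)\asymp\begin{cases}u^q\log(2u)& q>d,\\ u^d(\log(2u))^{d+1}& q=d,\\ u^d& q<d.\end{cases}
\label{eq:psi}
\end{equation}

\begin{theorem}
\label{thm:LD}
There is a constant $c_0>0$ such that the following holds. Let $x\in\M^n$, $k_0\leq k\leq n$ and $\log k\leq t\leq c_0k^{1/d}$, and put $I(k,t):=t\,\psi(k^{1/d}/t)$. Then:
\begin{enumerate}
\item $\PP[V_\cP(x,t)\geq k]\leq\exp(-c\min\{I(k,t),k\})$.
\item If $k\leq c_0n$, then $\PP[V_\cP(x,t)\geq k]\geq\exp(-CI(k,t))$.
\end{enumerate}
\end{theorem}

\begin{remark}
The two bounds match whenever $I(k,t)\leq k$. They also hold for a unit intensity Poisson process on $\R^d$. To see this, let $\M$ be a cube with center $x$, use the locality noted after \eqref{eq:local}, and let $n\to\infty$.
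\end{remark}

\subsection{The upper bound}
A {\em marked tree} is a finite rooted tree with at least one edge and with vertices in $\R^D$, in which some of the non-root vertices, including all leaves, are designated as {\em targets}. Edges are drawn as segments. For an edge $e$, let $|e|$ be its length and let $m_e\geq1$ be the number of targets that it separates from the root. Put
$$
g(h):=h^{1/p}(1+\log h)^{1/q},\qquad h\geq1.
$$
We think of $\sum_eg(m_e)|e|$ as the cost of carrying one unit of mass from the root to each target. This cost is large when the targets are spread out.

\begin{lemma}
\label{lem:transport}
Let $A\geq1$ and $s>0$. Suppose a marked tree has $m\geq2A$ targets, and that for every integer $j\geq0$ each ball of radius $2^js$ contains at most $A2^{jd}$ of them. Then
$$
\sum_eg(m_e)|e|\geq c_A\,m\,s\,S(m^{1/d}),
$$
where $c_A>0$ depends only on $A,d,p$.
\end{lemma}

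\begin{proof}
Put $h_j=2^{jd}$ and consider any $j$ with $Ah_j\leq m/2$. At least $m/2$ targets are farther than $2^js$ from the root. Let each of them paint the first $2^js$ units of length of its route to the root. A point on the edge $e$ is painted by at most $m_e$ targets, and only by targets within distance $2^js$ of it. Hence
\begin{equation}
A\sum_e\min\{m_e,h_j\}|e|\geq\tfrac12 m2^js.
\label{eq:paint}
\end{equation}
Next, for every $h\geq1$,
$$
\sum_{j\geq0}\frac{g(h_j)}{h_j}\min\{h,h_j\}=\sum_{h_j\leq h}g(h_j)+h\sum_{h_j>h}\Big(\frac{1+\log h_j}{h_j}\Big)^{1/q}\leq Cg(h).
$$
Both sums are bounded by geometric series; for the second, use $1+\log h_j\leq(1+\log h)(1+\log(h_j/h))$. Multiply \eqref{eq:paint} by $g(h_j)/h_j$ and sum over the admissible $j$. As $2^jg(h_j)/h_j\geq cs_j$, we obtain $\sum_eg(m_e)|e|\geq cA^{-1}ms\,S((m/2A)^{1/d})$, which implies the claim.
\end{proof}

The next lemma says that a Poisson process is unlikely to contain a tree with large transport cost and small passage times. Put $\theta:=\min\{1/2,d/p\}$, and give a marked tree $\tau$ the weight
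$$
W_\lambda(\tau):=\prod_e\exp\big(-\lambda m_e|e|^p+\theta\lambda^{1/p}g(m_e)|e|\big).
$$

\begin{lemma}
\label{lem:trees}
There is a constant $\lambda_0$ such that $\EE\sum_\tau W_\lambda(\tau)\leq1$ for all $\lambda\geq\lambda_0$ and all $x$. The sum is over all marked trees rooted at $x$ whose other vertices are distinct points of $\cP$.
\end{lemma}

\begin{proof}
For $h\geq1$ and $r\geq0$, Young's inequality gives
$$
\lambda^{1/p}g(h)r=(\lambda hr^p)^{1/p}(1+\log h)^{1/q}\leq\lambda hr^p+1+\log h.
$$
So an edge from $y$ to $z$ with $m_e=h$ contributes a factor of at most $(eh)^{d/p}\exp(-\lambda h\|z-y\|^p/2)$. By \eqref{eq:regular}, its integral with respect to $\beta\nu(dz)$ is at most $Ch^{d/p}(\lambda h)^{-d/p}=C\lambda^{-d/p}$. Choose $\lambda_0$ so that this is at most $1/16$. The bound is uniform in $y$ and $h$.

There are at most $4^N$ plane rooted trees with $N$ edges, and at most $2^N$ ways to mark each. These choices determine all the numbers $m_e$. For each choice, apply the Mecke formula and integrate out the vertices one at a time, children before parents. The total is at most $\sum_{N\geq1}8^N16^{-N}=1$.
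\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LD}, part 1]
By \eqref{eq:regular} there is a constant $A$ such that, for $s\leq\operatorname{diam}\M^n$, an $s$-separated subset of $\M^n$ has at most $A(r/s)^d$ points in any ball of radius $r\geq s$. Choose $K\geq1$ with $\theta c_AK\lambda_0^{1/p}\geq\lambda_0+1$, and set
$$
s=Kt,\qquad m=\lfloor\epsilon k/s^d\rfloor,
$$
where $\epsilon$ is a small constant chosen below. We then take $c_0$ small enough that $m\geq2A$ and $s\leq\operatorname{diam}\M^n$. Suppose that $V_\cP(x,t)\geq k$. By \eqref{eq:local}, the set $\N_k(x)$, computed in $\cP\cup\{x\}$, lies in $B(x,k^2)$.

{\em Case 1: $\N_k(x)\setminus\{x\}$ has no $s$-separated subset of size $m$.} Fix a deterministic $s$-net of $\M^n\cap B(x,k^2)$ with at most $Ck^{2d}$ elements. Some $m$ balls of radius $2s$, centered on this net, then cover $k-1$ points of $\cP$. Since $s^d\geq\log k$, there are at most $(Ck^{2d})^m\leq e^{C\epsilon k}$ choices of balls. The union of the balls has expected population at most $C\epsilon k$. For small $\epsilon$, \eqref{eq:tail} shows that this case has probability at most $e^{C\epsilon k}e^{-2(k-1)}\leq e^{-k}$.

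{\em Case 2: there is such a subset.} Take its elements as targets, and let $\tau$ be the subtree joining them to $x$ in a shortest path tree rooted at $x$. Then
$$
\sum_em_e|e|^p=\sum_{y\text{ a target}}T(x,y)\leq mt.
$$
Write $S=S(m^{1/d})$ and take $\lambda=\lambda_0S^q$, so that $\lambda^{1/p}S=\lambda_0^{1/p}S^q$. By Lemma \ref{lem:transport},
$$
\log W_\lambda(\tau)\geq-\lambda mt+\theta\lambda^{1/p}c_AmKtS\geq mtS^q=t\,\psi(m^{1/d})\geq cI(k,t).
$$
By Lemma \ref{lem:trees} and Markov's inequality, this case has probability at most $e^{-cI(k,t)}$. Since $I(k,t)\geq\log k_0$ is large, adding the two cases gives the claim.
\end{proof}

\subsection{The lower bound}
We first bound passage times by line integrals.

\begin{lemma}
\label{lem:curve}
Let $\Y\subset\R^d$ be finite and let $\rho(u)=\dist(u,\Y)$. For any polygonal curve $\sigma$ from $x\in\Y$ to $y\in\Y$ we have $T_\Y(x,y)\leq6^p\int_\sigma\rho^{p-1}$, where the integral is with respect to arc length.
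\end{lemma}

\begin{proof}
Fix $\eta>0$ and let $u_0=x$. Given $u_i$, put $h_i=(\rho(u_i)+\eta)/2$ and advance a length $h_i$ along $\sigma$ to reach $u_{i+1}$. Stop at the first $u_N$ for which less than $h_N$ of the curve remains. Let $y_i\in\Y$ be nearest to $u_i$. As $\rho$ is $1$-Lipschitz, $h_i\leq\rho+\eta\leq3h_i$ throughout step $i$. So $\|y_{i+1}-y_i\|\leq6h_i$, and $h_i^p$ is at most the integral of $(\rho+\eta)^{p-1}$ over that step. At the end $\rho(u_N)\leq\|u_N-y\|<h_N$, which forces $h_N<\eta$ and $\|y_N-y\|\leq2\eta$. Sum over the hops and let $\eta\to0$.
\end{proof}

The next lemma makes every ball in a cube large at once, at the same order of cost as making one ball large. This is why the two sides of the connectivity threshold will match.

\begin{lemma}
\label{lem:fast}
There are constants $c_1\leq1\leq C_1$ and $t_0$ with the following property. Let $t\geq t_0$ be a power of two, let $J\geq0$ be an integer, and let $Q$ be a cube of side $R=2^Jt$ in a chart $\varphi$. Call $Q$ {\em $t$-fast} if the set $\Y$ of points lying in $\varphi(Q)$ satisfies
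$$
|\Y|\geq c_1R^d\quad\text{and}\quad T_{\Y\cup\{x\}}(x,y)\leq C_1t\ \text{ for all }x\in\varphi(Q),\ y\in\Y.
$$
For the process $\cP$, the cube $Q$ is $t$-fast with probability at least $\exp(-Ct\,\psi(2^J))$. If $J=0$, the probability is at least $1/4$.
\end{lemma}

\begin{proof}
Work in coordinates and put $\rho(u)=\min\{\dist(u,\Y),\sqrt d R\}$ for $u\in Q$. Then
\begin{equation}
\PP[\rho(u)>r]\leq e^{-cr^d}\qquad(r>0).
\label{eq:rho}
\end{equation}
Subdivide $Q$ dyadically down to cubes of side $1$. For each dyadic cube $U\neq Q$, let $\sigma_U$ be the segment from its center to the center of its parent, and let $F_U=\int_{\sigma_U}\rho^{p-1}$. We impose three kinds of increasing events.

(a) We require $|\Y|\geq c_1R^d$. For suitable $c_1$ and $t_0$ this has probability at least $1/2$.

(b) For each of the $2^{Jd}$ dyadic cubes $Q'$ of side $t$, we require
$$
\sum_{r<t}\ \max\{F_U:U\subset Q'\text{ of side }r\}\leq Ct,
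$$
where $r$ runs over powers of two. By \eqref{eq:rho} and Minkowski's inequality, $F_U$ has $L^{2d}$ norm at most $Cr$ when $U$ has side $r$. The maximum of $(t/r)^d$ such variables therefore has mean at most $C\sqrt{tr}$. By Markov's inequality, each of these events has probability at least $1/2$ if $C$ is large.

(c) Write $S=S(2^J)$, and for $0\leq j<J$ put
$$
\alpha_j=s_j/S,\qquad v_j=(2^j/\alpha_j)^{q-1}\geq1 .
$$
For each $U$ of side $2^jt$, choose at most $C2^jtv_j$ locations on $\sigma_U$ such that every point of $\sigma_U$ is within $1/v_j$ of one of them. At each location $u$ we require $\rho(u)\leq1/v_j$, which by \eqref{eq:rho} has probability at least $cv_j^{-d}$. Since $(p-1)(q-1)=1$, these requirements give
$$
F_U\leq C2^jt\,v_j^{1-p}=Ct\alpha_j.
$$

Suppose all these events hold. Join $x$ to the center of a unit cube containing it, and continue along the segments $\sigma_U$ to the center of $Q$. Do the same for $y$. The two initial segments contribute at most $C$ to the integral of $\dist(\cdot,\Y\cup\{x\})^{p-1}$. The rest contribute at most $Ct$, by (b), (c) and $\sum_j\alpha_j\leq1$. By Lemma \ref{lem:curve}, $Q$ is $t$-fast.

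By the Harris--FKG inequality,
$$
-\log\PP[Q\text{ is $t$-fast}]\leq(1+2^{Jd})\log2+Ct2^{Jd}\sum_{j<J}2^{-j(d-1)}v_j(1+\log v_j).
$$
This proves the claim for $J=0$. In general, $s_j^q=2^{j(q-d)}(j+1)$ gives
$$
2^{-j(d-1)}v_j=\frac{S^q\alpha_j}{j+1},\qquad\text{while}\qquad 1+\log v_j\leq C\big(j+1+\log(1/\alpha_j)\big).
$$
For $0<\alpha\leq1$ we have $\alpha\log(1/\alpha)\leq(j+1)(\alpha+e^{-(j+1)})$, as one sees by comparing $\alpha$ with $e^{-(j+1)}$. So the sum over $j$ is at most $CS^q$, and the total is at most $Ct2^{Jd}S^q=Ct\,\psi(2^J)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LD}, part 2]
Let $t'$ be the largest power of two with $C_1t'\leq t$, and let $R$ be the smallest power of two with $c_1R^d\geq k$. For large $k_0$ and small $c_0$ we have $t_0\leq t'\leq R\leq L$. Choose a cube of side $R$, in some chart, that contains $x$. If it is $t'$-fast then $V_\cP(x,t)\geq k$. Now apply Lemma \ref{lem:fast}, noting that $t'\psi(R/t')\asymp I(k,t)$.
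\end{proof}

\section{Connectivity on a Single Manifold}
\label{sec:single}
We shall show that a group of points is cut off near a given location with probability roughly $e^{-\Phi(k)}$, where
$$
\Phi(k):=\begin{cases}
k^{1/p}&d=1,\\[1mm]
k^{\frac{q}{q+1}}(\log k)^{\frac1{q+1}}&q>d\geq2,\\[1mm]
k^{\frac d{d+1}}\log k&q=d,\\[1mm]
k^{\frac{d+p(d-1)^2}{d+pd(d-1)}}&q<d.
\end{cases}
$$
In every case $\Phi(k)=k^{\zeta+o(1)}$ for some $0<\zeta<1$. Substituting \eqref{eq:kappa} shows that there is $c_*>0$ such that
\begin{equation}
\Phi(u\,\kappa_d(n))\sim c_*u^{\zeta}\log n\qquad\text{for every fixed }u>0.
\label{eq:inverse}
\end{equation}

\begin{theorem}
\label{thm:threshold}
Let $d\geq1$ and $1<p<\infty$.
\begin{enumerate}
\item There is $C$ such that w.h.p.\ $G_k(\X)$ is connected for all $C\kappa_d(n)\leq k\leq n$.
\item For every $\epsilon>0$ there is $c_\epsilon>0$ such that w.h.p.\ $G_k(\X)$ has at least $n^{1-\epsilon}$ components for all $k\leq c_\epsilon\kappa_d(n)$.
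\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:stranded}
Let $d\geq2$, and let $Z_k$ be the number of points outside a largest component of $G_k(\X)$. For $k_0\leq k\leq c\kappa_d(n)$,
$$
e^{-C\Phi(k)}\leq\frac{\EE Z_k}{n}\leq e^{-c\Phi(k)}.
$$
\end{theorem}

\subsection{The width of the moat}
An empty moat of width $w$ around $k$ points has volume about $k^{(d-1)/d}w$, and crossing it takes time $w^p$. We choose $w$ so that this volume balances $I(k,w^p)$. For $d\geq2$, and for the rest of this section, put
\begin{equation}
w:=\Phi(k)\,k^{-(d-1)/d},\qquad t:=w^p.
\label{eq:w}
\end{equation}

\begin{lemma}
\label{lem:balance}
Let $d\geq2$. There is $\eta>0$ such that for $k\geq k_0$ we have $k^\eta\leq w\leq t\leq k^{1/d-\eta}$ and $I(k,t)\asymp\Phi(k)$.
\end{lemma}

\begin{proof}
Write $R=k^{1/d}$. Then $w=R^{\omega+o(1)}$, where $\omega=(q+1-d)/(q+1)$ if $q\geq d$, and $\omega=1/(1+p(d-1))$ if $q<d$. In both cases $0<p\omega<1$. In the first case this follows from $q+1-p(q+1-d)=1+p(d-2)>0$. This proves the inequalities, and shows that $\log(2R/t)\asymp\log k$.

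If $q\geq d$, then $t(R/t)^q=(R/w)^q=(k/\Phi(k))^q$. By \eqref{eq:psi}, $I(k,t)$ is of order $(k/\Phi)^q\log k$ for $q>d$, and of order $(k/\Phi)^d(\log k)^{d+1}$ for $q=d$. Each of these expressions equals $\Phi(k)$. If $q<d$, then $w^{1+p(d-1)}=R$, so $I(k,t)\asymp R^dw^{-p(d-1)}=R^{d-1}w=\Phi(k)$.
\end{proof}

\subsection{Groups of points that are cut off}

\begin{lemma}
\label{lem:islands}
Let $d\geq1$, $k\geq k_0$ and $\Phi(k)\leq c\log n$. With probability at least $1-e^{-k/2}-1/n$, the graph $G_k(\X)$ has at least $ne^{-C\Phi(k)}$ components.
\end{lemma}

\begin{proof}
Let $R$ be the smallest power of two with $c_1R^d\geq k$. If $d\geq2$ let $t'$ be the largest power of two not exceeding $t$, and if $d=1$ let $t'=R$. Put $h=2\Lambda(C_1t')^{1/p}$. Then $h\leq R$ and $hR^{d-1}\leq C\Phi(k)$. By Lemmas \ref{lem:fast} and \ref{lem:balance}, a cube of side $R$ is $t'$-fast for $\cP$ with probability at least $e^{-C\Phi(k)}$. For $d=1$ this is the case $J=0$.

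Let $r_0=C_2R$, where $C_2\geq2\Lambda\sqrt d$ is a constant chosen below, and let $m=\lceil\Lambda C_2\rceil$. A {\em pattern} is a cube $H$ in a chart, containing a grid of $(2m+1)^d$ cubes of side $R$ that are separated from one another, and from the boundary of $H$, by corridors of width $h$. Write $Q_0$ for the central cube and $z_0\in\M^n$ for the image of its center. Near a point of a core we can place $N\geq cn/k$ disjoint patterns, all at distance at least $cL$ from the part of $\M^n$ outside the chart. Each then satisfies $B(z_0,r_0)\cap\M^n\subset\varphi(H)$.

A pattern is {\em realized} if its corridors are empty and all its cubes are $t'$-fast. It is {\em spoiled} if there is $z\in\X$ with $\|z-z_0\|>r_0$ such that $B(z,\|z-z_0\|/2)$ contains fewer than $k$ sample points.

{\em We claim that if a pattern is realized and not spoiled, then no edge of $G_k(\X)$ leaves $\Y_0:=\X\cap\varphi(Q_0)$.} A sample point in any cube of the pattern reaches $k$ points in time $C_1t'$, while a hop out of that cube costs at least $(h/\Lambda)^p>C_1t'$. So $\N_k(x)\subset\Y_0$ for all $x\in\Y_0$. Moreover, for every $z\in\X\setminus\Y_0$,
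\begin{equation}
\text{there are $k$ points $u\in\X$ with }T_\X(z,u)<\dist(z,\Y_0)^p.
\label{eq:shield}
\end{equation}
We have just seen this when $z$ lies in another cube of the pattern. Otherwise $\|z-z_0\|>r_0$, so $\dist(z,\Y_0)>\|z-z_0\|/2$, and \eqref{eq:shield} holds because the pattern is not spoiled. Now let $y\notin\Y_0$ and $x\in\Y_0$. A shortest path from $y$ to $x$ hops into $\Y_0$ from some $z\notin\Y_0$. The $k$ points in \eqref{eq:shield} satisfy
$$
T_\X(y,u)<T_\X(y,z)+\dist(z,\Y_0)^p\leq T_\X(y,x).
$$
Hence $x\notin\N_k(y)$, and the claim follows.

It remains to count patterns. Given a sample point $z$ with $r=\|z-z_0\|>r_0$, the number of other sample points in $B(z,r/2)$ is binomial with mean at least $cr^d$. If $C_2$ is large this mean is at least $2k$, so the number is below $k$ with probability at most $e^{-cr^d}$. Summing over dyadic annuli, a given pattern is spoiled with probability at most
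$$
\sum_{j\geq0}C(2^jr_0)^de^{-c(2^jr_0)^d}\leq e^{-k},
$$
again for large $C_2$.

For a Poisson process of intensity $\nu$ the patterns are realized independently. The corridors of a pattern have volume at most $C\Phi(k)$, and it has a bounded number of cubes, so each is realized with probability at least $\pi:=e^{-C\Phi(k)}$. If the constant in the hypothesis is small, then $\pi N\geq\sqrt n$. By Chernoff's bound, fewer than $\pi N/2$ patterns are realized with probability at most $e^{-\sqrt n/8}$. Conditioning the process to have $n$ points gives $\X$, and multiplies this bound by at most $3\sqrt n$, leaving it below $1/n$. By Markov's inequality, at least $\pi N/4$ patterns are spoiled with probability at most $4e^{-k}/\pi\leq e^{-k/2}$. Outside these two events there are at least $\pi N/4\geq ne^{-C\Phi(k)}$ components.
\end{proof}

\subsection{The largest component}
We now show that no other way of disconnecting the graph is substantially more likely. Two combinatorial results are needed. The Loomis--Whitney inequality \cite{LW} says that if each of the $d$ projections of $F\subset\mathbb Z^d$ along the coordinate axes has at most $N$ elements, then $|F|\leq N^{d/(d-1)}$. By \cite[Lemma 2]{Timar}, if $\mathcal C$ is a connected subset of a cubical box in $\mathbb Z^d$, then the outer vertex boundary of $\mathcal C$ in any one component of its complement in the box is $*$-connected. Here $*$-connected means connected when diagonal steps are allowed.

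\begin{lemma}
\label{lem:giant}
Let $d\geq2$ and $k_0\leq k\leq(\log n)^2$. Then $\EE Z_k\leq ne^{-c\Phi(k)}$.
\end{lemma}

\begin{proof}
Divide each chart into equal cubical {\em blocks} of side between $k^4$ and $2k^4$. Divide the blocks into equal cubical {\em cells} of side between $w/(4\Lambda\sqrt d)$ and $w/(2\Lambda\sqrt d)$. Two points in the same cell, or in cells sharing a face, are within distance $w$ in $\R^D$. The {\em window} $\Omega_b$ of a block $b$ is the union of $b$ and the blocks touching it. It is a box of at most $Ck^{4d}$ cells, with at least $k^3$ cells along each side. A cell is {\em vacant} if it contains no point of $\cP_-$. For a small constant $\epsilon$, put
$$
N=\big\lfloor\epsilon\,(k/w^d)^{(d-1)/d}\big\rfloor\leq k.
$$
Call $b$ {\em good} if the following hold, and {\em bad} otherwise.
\begin{enumerate}
\item[(G1)] At most $N$ cells of $\Omega_b$ are vacant.
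\item[(G2)] Every union of at most $N^{d/(d-1)}$ cells of $\Omega_b$ contains fewer than $k$ points of $\cP_+$.
\item[(G3)] Every $x\in\cP_+$ lying in $\Omega_b$ has $V_{\cP_+}(x,t)<k$.
\end{enumerate}

{\em Step 1: a block is bad with probability at most $e^{-c\Phi(k)}$.} Recall that $w\geq k^\eta$. Condition (G1) fails with probability at most
$$
\big(Ck^{4d}e^{-cw^d}\big)^{N+1}\leq e^{-c'w^d(N+1)}\leq e^{-c'\epsilon\Phi(k)}.
$$
In (G2) there are at most $(Ck^{4d})^{k/w^d}\leq e^k$ unions, each with expected population at most $C\epsilon^{d/(d-1)}k$. For small $\epsilon$, \eqref{eq:tail} shows that (G2) fails with probability at most $e^{-k}$. By the Mecke formula, Theorem \ref{thm:LD} and Lemma \ref{lem:balance}, (G3) fails with probability at most $Ck^{4d}e^{-c\Phi(k)}$.

{\em Step 2: good blocks are held together.} Assume $\cP_-\subset\X\subset\cP_+$, and let $b$ be good. By (G3), a sample point in $\Omega_b$ is joined in $G_k(\X)$ to every sample point within distance $w=t^{1/p}$.

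A {\em row} is a line of cells crossing $\Omega_b$ parallel to an axis, and it is {\em clear} if it has no vacant cell. The {\em backbone} of $b$ is the union of the clear rows. Since $N<k^3$, for each axis there is a layer of cells perpendicular to it with no vacant cell. As $d\geq 2$, these $d$ layers belong to the backbone and meet one another, and every clear row meets one of them. So the backbone is connected through faces, and its sample points lie in one component of $G_k(\X)$. If $b'$ is a good block sharing a face with $b$, then some line of cells in the direction from $b$ to $b'$ is clear in both windows, because $2N<k^3$. The two backbones therefore belong to the same component.

Every row through a cell outside the backbone contains a vacant cell. So each axis projection of the set of such cells has at most $N$ elements. By the Loomis--Whitney inequality and (G2), fewer than $k$ sample points of $\Omega_b$ lie outside the backbone.

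Call a point {\em deep} in the chart if it is farther than $k^3$ from the part of $\M^n$ outside the chart. Let $x\in\X$ be a deep point of $b$. Among $2k$ consecutive cells of $b$ that include the cell of $x$, at least $k$ are not vacant. Hence $V_\X(x,(kw)^p)\geq k$. By \eqref{eq:local}, $\N_k(x)\subset B(x,k^3)$, and so $\N_k(x)$ lies in $\Omega_b$. At least one of its $k$ points must be in the backbone. Thus $x$ belongs to the component of the backbone.

{\em Step 3: good blocks percolate.} Whether $b$ is good depends only on $(\cP_-,\cP_+)$ within distance $kw\leq k^2$ of $\varphi(\Omega_b)$. So blocks of one chart whose indices are congruent modulo $4$ are good independently. By Step 1, any $s$ given blocks of a chart are all bad with probability at most $e^{-cs\Phi(k)}$.

Fix a reference block $b_0$ in the chart. Call $b$ {\em linked} if it is joined to $b_0$ by a face-connected path of good blocks, endpoints included. Suppose $b$ is good but not linked. Applying the result quoted from \cite{Timar} to the cluster of good blocks containing $b$, we get a $*$-connected set $\Gamma$ of bad blocks that meets every path from $b$ to $b_0$. If $|\Gamma|=s$, then $\Gamma$ lies in a sub-box with at most $s$ blocks per side. Either $s$ is at least the side of the whole grid, or the complement of this sub-box is connected and the sub-box must contain $b$ or $b_0$. In both cases $\Gamma$ comes within $s$ blocks of $b$ or $b_0$, so there are at most $C^s$ possibilities for it. Therefore
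\begin{equation}
\PP[b\text{ is not linked}]\leq e^{-c\Phi(k)}+\sum_{s\geq1}C^se^{-cs\Phi(k)}\leq e^{-c'\Phi(k)}.
\label{eq:linked}
\end{equation}

{\em Step 4: joining the charts.} By Step 2, the deep sample points in the linked blocks of a chart all lie in one component. For each pair of charts whose cores meet, fix a point $z$ in both cores. Every point of $B(z,k)\cap\M^n$ is deep in both charts, and this set meets at most $2^d$ blocks of each. With probability at least $1-Ce^{-c\Phi(k)}$, it contains a point of $\cP_-$ and all these blocks are linked. The two charts then determine the same component.

The cores are finitely many closed sets covering the connected set $\M^n$, so their intersection graph is connected. Hence, outside an event of probability $Ce^{-c\Phi(k)}+e^{-cn}$, the inclusions in \eqref{eq:sandwich} hold and all charts determine the same component. Every sample point is deep in some chart, so $Z_k$ is then at most the number of points of $\cP_+$ in blocks that are not linked. There are at most $Cn/k^{4d}$ blocks. By \eqref{eq:linked} and the Cauchy--Schwarz inequality, each contributes at most $Ck^{4d}e^{-c\Phi(k)}$ to the expectation of this number. Thus $\EE Z_k\leq Cne^{-c\Phi(k)}+ne^{-cn}$, which gives the lemma for $k\geq k_0$.
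\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Since $G_k$ increases with $k$, each part needs checking for only one value of $k$. Part 2 follows from Lemma \ref{lem:islands} and \eqref{eq:inverse}, with $k=\lfloor c_\epsilon\kappa_d(n)\rfloor$.

For part 1 take $k=\lceil C\kappa_d(n)\rceil$ with $C$ large. If $d\geq2$ then $\kappa_d(n)=o((\log n)^2)$, so Lemma \ref{lem:giant} and \eqref{eq:inverse} give $\PP[Z_k\geq1]\leq\EE Z_k\leq1/n$.

If $d=1$, then by the Mecke formula and Theorem \ref{thm:LD}, the probability that some $x\in\cP_+$ has $V_{\cP_+}(x,c_0k)\geq k$ is at most $2ne^{-ck}\to0$. So w.h.p.\ $G_k(\X)$ joins all pairs within distance $(c_0k)^{1/p}\geq(c_0C)^{1/p}\log n$. For large $C$ this is more than twice the covering radius in \eqref{eq:cover}. As $\M^n$ is connected, so is $G_k(\X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stranded}]
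The upper bound is Lemma \ref{lem:giant}. The lower bound follows from Lemma \ref{lem:islands}, because $Z_k$ is at least the number of components minus one, and $ne^{-C\Phi(k)}\geq2$ in the stated range when $c$ is small.
\end{proof}

\section{Cluster Recovery in the Multi-Manifold Setting}
\label{sec:multi}
An edge appears between two clusters when some point cannot find $k$ points of its own cluster in the time it takes to cross the gap. Theorem \ref{thm:LD} will tell us when this must happen. To see when it cannot, we need a lower bound on the volume of all balls.

\subsection{No ball is unusually small}
We keep the single manifold setting of \S\ref{sec:one} for one more lemma.

\begin{lemma}
\label{lem:small}
If $t=t(n)\geq C(\log n)^{p/d}$, then w.h.p.\ $V_\X(x,t)\geq c\min\{t^d,n\}$ for all $x\in\M^n$.
\end{lemma}

\begin{proof}
By \eqref{eq:sandwich} it suffices to consider $\cP_-$ in one chart. Let $R\leq L$ be a power of two with $R^d/\log n\to\infty$, and tile the chart by dyadic cubes $Q$ of side $R$. For a power of two $1\leq r\leq R$, let $E_r(Q)$ be the union of the empty dyadic cubes of side $r$ in $Q$. These cubes are empty independently, each with probability at most $e^{-2\alpha r^d}$ for a constant $\alpha>0$. Hence
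$$
\EE e^{\alpha\vol E_r(Q)}\leq\big(1+e^{-\alpha r^d}\big)^{(R/r)^d}\leq\exp\big(R^de^{-\alpha r^d}\big).
$$
By Markov's inequality and union bounds, w.h.p.\ the following hold for all $Q$ and $r$:
\begin{equation}
\alpha\vol E_r(Q)\leq R^de^{-\alpha r^d}+2\log n,\qquad E_r(Q)=\emptyset\ \text{ if }\alpha r^d\geq\log n.
\label{eq:holes}
\end{equation}
In particular no $Q$ is empty. Fix $Q$ and $x\in Q$, and let $\rho$ be the distance to $\cP_-\cap Q$. By considering the largest empty dyadic cube containing a given location, we see that $\rho^{p-1}\leq C\big(1+\sum_rr^{p-1}\mathbf 1_{E_r(Q)}\big)$ on $Q$. Now use polar coordinates about $x$, the inequality $\int_E\|u-x\|^{1-d}du\leq C(\vol E)^{1/d}$, and \eqref{eq:holes}:
\begin{align*}
R^{-d}\int_Q\Big(\int_{[x,y]}\rho^{p-1}\Big)dy&\leq C\int_Q\frac{\rho(u)^{p-1}}{\|u-x\|^{d-1}}\,du\\
&\leq CR+C\sum_rr^{p-1}\big(\vol E_r(Q)\big)^{1/d}\leq C\big(R+(\log n)^{p/d}\big).
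\end{align*}
So for all $y$ in a set of volume at least $R^d/2$, the integral along $[x,y]$ is at most twice the last expression.

By \eqref{eq:holes}, $\vol E_{r_1}(Q)\leq R^d/4$ for a large constant power of two $r_1$. Hence at least $R^d/(4r_1^d)$ nonempty cubes of side $r_1$ contain such a location $y$. Continuing from $y$ to a point of $\cP_-$ in the same cube adds at most a constant to the integral. By Lemma \ref{lem:curve},
$$
V_{\cP_-}\big(x,\,C_3(R+(\log n)^{p/d})\big)\geq cR^d
$$
for a constant $C_3$. Given $t\geq2C_3(\log n)^{p/d}$, let $R$ be the largest power of two not exceeding $\min\{t/(2C_3),L\}$. Then $R^d/\log n\to\infty$ because $p>1$, and the lemma follows.
\end{proof}

\subsection{The range of $k$}
\label{sec:window}
We return to the full data model, with $\ell\geq2$ manifolds and no dilation. Define
$$
k_-:=\max_a\kappa_{d_a}(n_a),\qquad k_+:=\min_a\min\big\{n_a,\ (n_a\delta_a^{d_a})^p\big\}.
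$$

\begin{theorem}
\label{thm:window}
There are constants $c,C$ with the following property. Suppose that $n_a\delta_a^{d_a}\geq C\log n_a$ for all $a$, and let $k\leq|\X|$ depend on the sample sizes.
\begin{enumerate}
\item If $Ck_-\leq k\leq ck_+$, then w.h.p.\ $G_k(\X)$ recovers the clusters.
\item If $k\leq ck_-$ or $k\geq Ck_+$, then w.h.p.\ it does not.
\item If the $\delta_a$ are bounded away from zero, then $ck_+$ in part 1 may be replaced by $\min_an_a$, and by nothing larger.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $x\in\X_a$ {\em enclosed} if $\N_k(x)\subset\X_a$. In that case the shortest paths from $x$ to its neighbors stay in $\X_a$. Deleting the other clusters leaves these passage times unchanged and does not decrease any others, so $\N_k(x)$ is the same whether computed in $\X$ or in $\X_a$. Hence $G_k(\X)$ recovers the clusters if and only if every point is enclosed and every $G_k(\X_a)$ is connected. The first condition is impossible when $k>\min_an_a$, so assume $k\leq\min_an_a$. By Theorem \ref{thm:threshold}, the second condition holds w.h.p.\ if $k\geq Ck_-$ and fails w.h.p.\ if $k\leq ck_-$. It remains to decide when all points are enclosed.

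Suppose $k\leq ck_+$. Fix $a$, write $d=d_a$, dilate by $n_a^{1/d}$ and put $\Delta=n_a^{1/d}\delta_a$. Any path leaving $\X_a$ costs at least $\Delta^p$. By the separation hypothesis, Lemma \ref{lem:small} applies with $t=\Delta^p/2$. It shows that w.h.p.\ each $x\in\X_a$ reaches at least $c\min\{\Delta^{pd},n_a\}\geq k$ points in time $t$, and so is enclosed. This proves part 1.

Suppose $k\geq Ck_+$, where $C>1$, and let $a$ attain the minimum defining $k_+$. Since $k\leq n_a$, we have $k_+=\Delta^{pd}$ in the notation above. Choose $b\neq a$, $z\in\M_a$ and $z'\in\M_b$ with $\|z-z'\|=\delta_a$, and note that $\delta_b\leq\delta_a$. By \eqref{eq:cover} and the separation hypothesis, w.h.p.\ there are $x\in\X_a$ and $x'\in\X_b$ within $\delta_a/2$ of $z$ and $z'$ respectively. After dilation, $\|x-x'\|\leq2\Delta$. If $x$ is enclosed then $x'\notin\N_k(x)$, so $V_{\X_a}(x,(2\Delta)^p)\geq k$, and hence $V_{\X_a}(z,(3\Delta)^p)\geq k$. For large $C$ we have $(3\Delta)^p\leq c_0k^{1/d}$. By \eqref{eq:sandwich} and Theorem \ref{thm:LD} with $t=c_0k^{1/d}$, the last event has probability at most $e^{-ck^{1/d}}+e^{-cn_a}$. This tends to zero because $k\geq\Delta^{pd}\to\infty$, which proves part 2.

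For part 3 we use the squeezing of clusters observed in \cite{MD}. Let $r$ be the covering radius of $\X_a$ in the undilated manifold $\M_a$. Following a curve of bounded length in $\M_a$ joins any two points of $\X_a$ by at most $C/r$ hops of length at most $3r$. By \eqref{eq:cover}, w.h.p.\ the total cost $Cr^{p-1}$ is less than $\delta_a^p$. Every point is then enclosed for all $k\leq\min_an_a$.
\end{proof}

\subsection{Discussion}
In the range of part 1, the similarity matrix of \cite{MD} is block diagonal with one irreducible block for each cluster. The normalized spectral embedding of \cite{Ng} then sends the clusters to $\ell$ orthonormal vectors, so spectral clustering is exact. With $k=O(\log n)$ and fixed manifolds carrying comparable numbers of points, the graph Laplacian instead has a kernel of dimension $n^{1-o(1)}$, and its lowest $\ell$ eigenvectors are not determined by the graph. Theorem \ref{thm:stranded} shows that, in dimension at least two, the small components still contain only a small fraction of the data when $k$ is large. For $k\geq Ck_+$ we have shown only that edges between clusters exist. Spectral clustering may tolerate some such edges.

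The theorem also quantifies the benefit of $p>1$. Suppose all clusters have dimension $d$ and about $n$ points, and that $\delta_a^d=n^{-\gamma}$ with $0<\gamma<1$. The Euclidean upper limit for $k$ has order $n^{1-\gamma}$, while the $p$-wspm limit has order $n^{\min\{1,p(1-\gamma)\}}$. Once $p\geq1/(1-\gamma)$, every $k$ from a polylogarithm up to a constant fraction of $n$ recovers the clusters. Increasing $p$ further raises the order of the lower limit and leaves that of the upper limit unchanged. In dimension $d\geq2$ the lower limit is $o((\log n)^2)$ for every fixed $p$.

\section{Conclusions and Future Directions}
We have found the order of both ends of the range of $k$ in which the $p$-wspm nearest neighbors graph recovers clusters on manifolds. The lower end exceeds $\log n$ for every $p>1$, and is set by a balance between empty moats and branching trees of closely spaced points. Our results are asymptotic and for fixed $p$, and we have not tracked the constants. It is natural to ask whether the threshold has a sharp constant and whether, for $p<d/(d-1)$, that constant solves a variational problem combining perimeter with branched transport. Powers that grow with $n$ remain open, as does the longest-leg path distance, for which the graph depends on how ties are broken.

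\end{document}
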